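# How general are delta sequences? A convolution theorem for spot volatility

Claude

*Autonomous unpublished manuscript*

**Abstract** Many spot volatility estimators are sums of squared returns weighted by a delta sequence, and the Fourier estimator is such a sum plus a noise term. We prove a converse. Let the price be driftless, with log-variance in a Hölder ball of order $\alpha\in(0,1)$. Take any estimator which, at each fixed volatility path, attains the optimal rate and has some limit law once its bias is removed. Outside a meagre set of paths, and along subsequences, it equals a delta-sequence estimator, with weights that may depend on the path, plus a remainder that is asymptotically independent of it and insensitive to local changes of volatility. We assume neither normality, nor uniform convergence, nor any form for the bias. The result extends to Gaussian microstructure noise and has a counterpart for fractional Brownian log-variance without leverage. In the noiseless Hölder model we also find the smallest worst-case mean square error compatible with a limit law. It is attained by an explicit delta sequence and is strictly larger than the minimax risk.

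**Keywords** Spot volatility · Delta sequences · Convolution theorem · Microstructure noise · Rough volatility

**Mathematics Subject Classification** 62G20 · 91G70

**JEL Classification** C13 · C14 · C22

## 1 Introduction

Spot volatility can be estimated from high-frequency prices in many ways, and a new proposal usually comes with a limit theorem. Estimators are then compared through their limit laws. Such comparisons have been carried out inside families chosen in advance, which leaves open what could be gained by leaving the family.

The best understood family is that of kernel estimators; see Foster and Nelson [8] and Kristensen [13]. Limit theorems at the optimal rate and optimal kernels are given by Figueroa-López and Li [6] and, with noise, by Figueroa-López and Wu [7]. Mancini, Mattiussi and Renò [17] place kernel, wavelet and trigonometric weights in the single class of delta sequences. They also show that the Fourier estimator of Malliavin and Mancino [16], which lies outside the class, is the Fejér delta-sequence estimator plus a cross-product term. Without leverage the two parts are uncorrelated, so the second only adds variance.

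We ask whether this is a peculiarity of the Fourier estimator. Can an estimator have a limit theorem at the optimal rate without being a delta-sequence estimator plus noise? In the models below the answer is negative for typical volatility paths. The existence of a limit law, normal or not, forces the decomposition.

The model for such a statement is the convolution theorem of Hájek [11]. It has been applied to integrated volatility by Clément et al. [4] and Renault et al. [20]. In parametric models its regularity assumption holds automatically at most parameter values, an idea that we borrow; see Le Cam [14], Beran [1] and van der Vaart [24, Chap. 8]. That theorem requires a differentiable parameter (van der Vaart [23], Hirano and Porter [12]), which spot volatility is not. For parameters of our type, the closest results we know are impossibility theorems and inequalities. Pfanzagl [18] excludes locally uniform convergence to a limit law. Brown et al. [3] show that superefficiency can occur at every point of some nonparametric models. Low [15] and Derumigny and Schmidt-Hieber [5] bound the variance in terms of the worst-case bias. We obtain a representation of the estimator itself. To do so we allow an arbitrary centring, and prove that it must respond linearly to local changes of the path. This linear response is the delta sequence.

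Section 2 states the result for Hölder volatility and possibly irregular sampling. Section 3 treats Gaussian microstructure noise and, separately, stochastic volatility without leverage. Section 4 shows that in the noiseless Hölder model an estimator with a limit law at every path cannot be asymptotically minimax. Section 5 concludes, and Appendix A contains the proofs.

## 2 The representation in the basic setting

Fix $\bar t\in(0,T)$, $\alpha\in(0,1)$ and $L>0$. The log-price satisfies
$$dX_t=\sigma_t\,dW_t,\qquad \sigma_t^2=e^{\ell(t)},\qquad 0\le t\le T,$$
where $\ell$ is continuous and deterministic. We write $\mathrm P_\ell$ for the law of the observed returns and $v=e^{\ell(\bar t)}$ for the spot variance. Put
$$[\gamma]=\sup_{x\ne y}\frac{|\gamma(x)-\gamma(y)|}{|x-y|^\alpha},\qquad \mathcal B=\{\ell:[\ell]\le L\}.$$
With the uniform distance, $\mathcal B$ is complete. A subset is *residual* if its complement is meagre, that is, a countable union of nowhere dense sets. Residual sets are dense.

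The optimal bandwidth and the optimal error are of order
$$h_n=n^{-1/(2\alpha+1)},\qquad \delta_n=h_n^\alpha .$$
The price is observed at deterministic times $0=t_0<\dots<t_n=T$. We set $\Delta_i=t_i-t_{i-1}$, $\Delta X_i=X_{t_i}-X_{t_{i-1}}$, $V_i=(\Delta X_i)^2/\Delta_i$ and $x_i=(t_{i-1}-\bar t)/h_n$.

**Assumption 2.1** We have $\max_i\Delta_i=o(h_n)$, and there is $\lambda>0$ such that $\#\{i:x_i\in[a,b]\}/(nh_n)\to\lambda(b-a)$ for all $a<b$.

Equally spaced data have $\lambda=1/T$. We put $I=\lambda/2$, which is the local Fisher information for $\ell$.

An estimator $\widehat v_n$ is any measurable function of the returns. Its normalized error is
$$\xi_n=\xi_n(\ell)=\frac{\widehat v_n-v}{v\,\delta_n}.$$

**Assumption 2.2** For each $\ell\in\mathcal B$ there is a bounded sequence of numbers $b_n(\ell)$ such that $\xi_n-b_n(\ell)$ converges in law under $\mathrm P_\ell$.

The limit and the centring may depend on $\ell$ in any way. Our model is a submodel of [17, Assumption 2.1], with $\Gamma=2\alpha$. Nothing is assumed about the estimator under drift, leverage or jumps.

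**Definition 2.3** A *rate-optimal delta sequence* consists of bounded measurable functions $f_n$, with $\int f_n=1$ and supports shrinking to $\{0\}$, such that for some $C$ and all Hölder functions $\gamma$,
$$\Big|\int_0^T f_n(s-\bar t)\gamma(s)\,ds-\gamma(\bar t)\Big|\le C\delta_n[\gamma],\qquad \sum_i f_n^2(t_{i-1}-\bar t)\Delta_i^2\le\frac{C}{nh_n}. \tag{2.1}$$
The associated estimator is
$$\widehat\sigma^2_{n,f}=\sum_i f_n(t_{i-1}-\bar t)\,\Delta_iV_i . \tag{2.2}$$

Since $\Delta_iV_i=(\Delta X_i)^2$, this is the estimator of [17]. The first bound in (2.1) is a quantitative form of their defining property (2.4) for Hölder paths. The second replaces their technical conditions involving $f_n(0)$ and Lipschitz constants, which we do not impose.

Let $C_c$ denote the continuous compactly supported functions on $\mathbb R$, and $\|\cdot\|$ the norm of $L^2(\mathbb R)$. For $g\in C_c$ define
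$$g^{(n)}(t)=\delta_n\,g\Big(\frac{t-\bar t}{h_n}\Big),\qquad S_n(g)=\frac{I}{v\delta_n}\cdot\frac1{\lambda nh_n}\sum_i g(x_i)\big(V_i-\mathrm E_\ell V_i\big). \tag{2.3}$$
The paths $\ell+g^{(n)}$ are the local alternatives to $\ell$, and $S_n(g)$ is the corresponding score. It converges in law to $\mathbf N(0,I\|g\|^2)$.

*Example 1* (Kernels) For $K\in C_c$ with $\int K=1$, let
$$\widehat v_n^{\,K}=\sum_i w_iV_i,\qquad w_i=\frac{K(x_i)}{\sum_jK(x_j)}. \tag{2.4}$$
This is (2.2) with $f_n(s-\bar t)=w_i/\Delta_i$ for $s\in[t_{i-1},t_i)$. Its normalized error is a bounded deterministic term plus $S_n(K)/I+o_p(1)$, so Assumption 2.2 holds.

*Example 2* (Robust estimators) On a regular grid, consider bipower variation, or the median of the squared returns, over a window of length $h_n$. Suitably scaled, both satisfy Assumption 2.2 by classical central limit theorems. Neither has the form (2.2).

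Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and let $\chi_m=\chi(\cdot/m)$. We say that $K\in L^2$ has *unit mass* if $\int K\chi_m\to1$.

**Theorem 2.4** *Let Assumptions 2.1 and 2.2 hold. There is a residual set $\mathcal B_0\subset\mathcal B$ with the following property. For each $\ell\in\mathcal B_0$, every subsequence has a further subsequence along which*
$$\widehat v_n=\widehat\sigma^2_{n,f}+\phi_n ,$$
*where $(f_n)$ is a rate-optimal delta sequence and, for every $g\in C_c$, under $\mathrm P_{\ell+g^{(n)}}$,*
$$\frac1{v\delta_n}\big(\widehat\sigma^2_{n,f}-v,\ \phi_n\big)\ \xrightarrow{\ \mathcal L\ }\ \mathbf N\Big(e+\int Kg,\ \frac{\|K\|^2}{I}\Big)\otimes M . \tag{2.5}$$
*Here $v=e^{\ell(\bar t)}$, $K\in L^2$ has unit mass, $e$ is a real constant and $M$ is a probability law. The objects $f_n,K,e,M$ may depend on $\ell$ and on the subsequence, but not on $g$.*

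Thus $\phi_n$ is asymptotically independent of the delta-sequence estimator, and its law does not react to the volatility near $\bar t$. In particular, the limit law in Assumption 2.2 has a nondegenerate Gaussian convolution factor at every $\ell\in\mathcal B_0$.

Dependence of $f_n$ on $\ell$ has to be allowed, because the bandwidth may be chosen from the data. Subsequences are needed for a single $K$, because an estimator may alternate between two kernels of equal norm.

*Remark 2.5* (The exceptional set) Fix $\ell_0\in\mathcal B$. Modify an estimator so that it returns $e^{\ell_0(\bar t)}$ whenever the realized variance process is uniformly within $h_n^{1/2}$ of $\int_0^\cdot e^{\ell_0}$. Assumption 2.2 still holds, but the limit at $\ell_0$ is degenerate. Hence $\mathcal B_0$ cannot in general be all of $\mathcal B$. On the other hand, the proof applies at any path where the convergence and the bound on $b_n$ are locally uniform, in the sense of (A.6).

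*Remark 2.6* (The centring) Assumption 2.2 can never hold with $b_n\equiv0$; see the end of Step 3 of the proof. This is a pointwise counterpart of the phenomenon in [18].

*Remark 2.7* (Irregular sampling) Let the durations alternate between $(1\pm c)T/n$, with $0<c<1$. The usual kernel estimator $\sum_iK(x_i)(\Delta X_i)^2/\sum_iK(x_i)\Delta_i$ then equals (2.4) plus an asymptotically independent term, whose variance is $c^2$ times that of (2.4). The factor $1+c^2$ is the derivative of the quadratic variation of time. So on this grid even a kernel estimator contains removable noise, and the delta sequence that removes it is not of kernel type.

## 3 The representation in the presence of microstructure noise or stochastic volatility

### 3.1 Microstructure noise

Let $t_i=i\Delta$ with $\Delta=T/n$. We observe the returns $Y_i=\Delta X_i+\varepsilon_i-\varepsilon_{i-1}$, where the $\varepsilon_i$ are i.i.d. $\mathbf N(0,\eta^2)$ and independent of $X$, and $\eta>0$ is fixed. The scales and the information are now those found by Gloter and Jacod [10] and Reiß [19]:
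$$h_n=n^{-1/(4\alpha+2)},\qquad\delta_n=h_n^\alpha,\qquad\lambda=\frac1T,\qquad I=\frac{\sqrt v}{8\eta\sqrt T}. \tag{3.1}$$
Let $A$ be the $n\times n$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it, and let $R=(v\Delta\,\mathrm{Id}+\eta^2A)^{-1}$. We redefine
$$V_i=\frac{(RY)_i^2-\eta^2(RAR)_{ii}}{\Delta\,(R^2)_{ii}}. \tag{3.2}$$
This is a bias-corrected square of pre-averaged returns. The pre-averaging weights are asymptotically double exponential.

**Theorem 3.1** *In the model of this subsection, Theorem 2.4 holds when (3.1) and (3.2) are used in Assumption 2.2, in Definition 2.3 and in the conclusion.*

Like $f_n$, the matrix $R$ depends on the base path $\ell$ and stays fixed under the local alternatives.

### 3.2 Stochastic volatility

A residual set of Hölder paths need not carry any probability in a stochastic volatility model. We therefore give a second version, in which a limit law is required only at almost every path of one model. We return to noiseless data and the notation of Sect. 2, and let
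$$\ell(t)=\ell_0+\nu Z_t .$$
Here $\ell_0\in\mathbb R$, $\nu>0$, and $Z$ is a two-sided fractional Brownian motion with Hurst index $\alpha$, independent of $W$. This covers Brownian log-variance and the rough case of Gatheral et al. [9]. The local path
$$\gamma_n(x)=\frac{\ell(\bar t+h_nx)-\ell(\bar t)}{\delta_n} \tag{3.3}$$
has the law of $\nu Z$ for every $n$.

The normalized error of the kernel estimator (2.4) converges in law to $\int K\gamma+S(K)/I$. In this expression $\gamma$ has the law of $\nu Z$, and $S$ is an independent centred Gaussian process on $L^2$ with covariance $I\int gg'$.

Call $K\in L^2$ *admissible* if it has unit mass and the functional $g\mapsto\int Kg-g(0)$, $g\in C_c^\infty$, is bounded for the Cameron–Martin norm of $g-g(0)$. For such $K$, we let $\int K\gamma$ denote the Paley–Wiener extension of this functional. It is the ordinary integral when $K$ has compact support.

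**Theorem 3.2** *Let Assumption 2.1 hold. Suppose that $(\xi_n)$ is tight and that, for almost every $\ell$, there are numbers $b_n(\ell)$ such that $\xi_n-b_n(\ell)$ converges in law under $\mathrm P_\ell$. Then every subsequence has a further subsequence along which $(\xi_n,\gamma_n,S_n)$ converges in finite-dimensional distributions to $(\xi,\gamma,S)$, where*
$$\xi=\int K\gamma+\frac{S(K)}{I}+U .$$
*Here $K$ is a random admissible function, $U$ is a random variable, and $(K,U)$, $\gamma$ and $S$ are mutually independent.*

In the limit the estimator is thus a kernel estimator plus noise. The kernel may be random, but it cannot adapt to the local path of the volatility.

## 4 Relation to minimax estimation

In the setting of Sect. 2, define the asymptotic mean square error at a fixed path by
$$\rho(\ell)=\sup_{k\ge1}\ \limsup_{n}\ \mathrm E_\ell[\xi_n^2\wedge k].$$
Put
$$\tau=\Big(\frac{(\alpha+1)(2\alpha+1)}{2\alpha IL^2}\Big)^{\frac1{2\alpha+1}},\qquad K^*(x)=\frac{\alpha+1}{2\alpha\tau}\Big(1-\Big|\frac x\tau\Big|^\alpha\Big)_+,\qquad \rho^*=\frac{L^2\tau^{2\alpha}}{2\alpha+1}.$$
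For $\alpha=1/2$ and equally spaced data, $\rho^*=L\sqrt{3T/2}$.

**Theorem 4.1** *Let Assumption 2.1 hold.*

(i) *Every estimator satisfying Assumption 2.2 has $\rho(\ell)\ge\rho^*$ for all $\ell$ in a residual subset of $\mathcal B$.*

(ii) *The estimator $\widehat v_n^{\,K^*}$ satisfies Assumption 2.2, and $\limsup_n\sup_{\ell\in\mathcal B}\mathrm E_\ell[\xi_n^2]=\rho^*$.*

(iii) *There is an estimator with $\limsup_n\sup_{\ell\in\mathcal B}\mathrm E_\ell[\xi_n^2]<\rho^*$.*

*Consequently, no estimator satisfying Assumption 2.2 is asymptotically minimax over $\mathcal B$ for relative squared error.*

The kernel $K^*$ belongs to the theory of minimax *linear* estimation that goes back to Sacks and Ylvisaker [22]. Part (iii) adapts the nonlinear improvement of Sacks and Strawderman [21]. The new assertion is (i): the bound for linear estimators binds every estimator with a limit law, and it does so at fixed, generic paths. By (iii), it cannot be deduced from a minimax lower bound. The estimator in (iii) also shows that rate optimality alone does not imply Assumption 2.2.

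## 5 Conclusions

In the models considered here, delta sequences account for all rate-optimal spot volatility estimators with a limit law, up to independent noise, at typical paths and along subsequences. The decomposition found in [17] for the Fourier estimator illustrates a general rule. In the noiseless Hölder model, a smaller worst-case error than $\rho^*$ is possible, but only for estimators that fail to have a limit law at some path.

We have not treated leverage. There the returns carry first-order information on the volatility increments, and we expect terms linear in the returns to enter the representation. Smoothness $\alpha\ge1$ is also left open, since Lemma A.4 uses the strict concavity of $x^\alpha$.

## Appendix A: Proofs

The letter $C$ denotes constants that may change from line to line, and $\bar\sigma_i^2=\Delta_i^{-1}\int_{t_{i-1}}^{t_i}\sigma_s^2\,ds$.

The *location* of a law $G$ is the root $a$ of $\int\arctan(x-a)\,G(dx)=0$. It commutes with translations and is continuous under weak convergence. Let $a_n(\ell)$ be the location of $\xi_n(\ell)$ under $\mathrm P_\ell$, and let $G_{n,\ell}$ be the law of $\xi_n(\ell)-a_n(\ell)$. For fixed $n$ both are continuous in $\ell$, because $\ell\mapsto\mathrm P_\ell$ is continuous in total variation. If $\xi_n-b_n(\ell)$ converges in law, then $a_n(\ell)-b_n(\ell)$ converges and $G_{n,\ell}$ has a limit $G_\ell$.

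The first lemma is local asymptotic normality, in the form that we need.

**Lemma A.1** *Consider the model of Sect. 2 or of Sect. 3.1, with $\ell$ continuous and $g\in C_c$. Under $\mathrm P_\ell$, $S_n(g)$ converges to $\mathbf N(0,I\|g\|^2)$, and its variance converges to $I\|g\|^2$. If $g_n\in C_c$ have supports in a common compact set and $g_n\to g$ uniformly, then*
$$\log\frac{d\mathrm P_{\ell+g_n^{(n)}}}{d\mathrm P_\ell}=S_n(g)-\frac I2\|g\|^2+o_p(1).$$
*Without noise, $\mathrm E_\ell V_i=\bar\sigma_i^2$. With noise and $\ell\in\mathcal B$, $\mathrm E_\ell V_i=\bar\sigma_i^2+O(n^{-\alpha/2})$, uniformly for $t_i$ in compact subsets of $(0,T)$.*

*Proof* Let $\Sigma$ be the covariance matrix of the returns under $\mathrm P_\ell$, and $z$ the vector of returns multiplied by $\Sigma^{-1/2}$. Write the perturbed covariance as $\Sigma^{1/2}(\mathrm{Id}+\Gamma)\Sigma^{1/2}$, and let $|\cdot|_p$ be the Schatten norms. In both models $|\Gamma|_\infty=O(\delta_n)$. If $|\Gamma|_2^2\to2I\|g\|^2$, diagonalizing $\Gamma$ shows that the log-likelihood ratio equals
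$$\tfrac12(z^\top\Gamma z-\operatorname{tr}\Gamma)-\tfrac14|\Gamma|_2^2+o_p(1),$$
and that the first term tends to $\mathbf N(0,I\|g\|^2)$. It therefore suffices to verify the limit of $|\Gamma|_2^2$, and that the first term differs from $S_n(g)$ by $o(1)$ in $L^2$.

Without noise, $\Gamma$ is diagonal, with $O(nh_n)$ nonzero entries equal to $\delta_n(g(x_i)+o(1))$. Both facts follow from Assumption 2.1 and $nh_n\delta_n^2=1$.

With noise, define $\kappa>0$ by $2\cosh\kappa=2+v\Delta/\eta^2$, so that $\kappa\sim\sqrt{v\Delta}/\eta$. For $i\le j$,
$$R_{ij}=\frac{e^{-\kappa(j-i)}}{2\eta^2\sinh\kappa}\cdot\frac{(1-e^{-2i\kappa})(1-e^{-2(n+1-j)\kappa})}{1-e^{-2(n+1)\kappa}}. \tag{A.1}$$
The second factor is at most one. It tends to one uniformly for $t_i,t_j$ in compact subsets of $(0,T)$, where consequently
$$(R^2)_{ii}\sim\frac1{4\eta(v\Delta)^{3/2}}. \tag{A.2}$$
Since $\mathrm E_\ell V_i=\sum_jR_{ij}^2\bar\sigma_j^2/(R^2)_{ii}$ and $\Delta/\kappa=O(n^{-1/2})$, the assertion on $\mathrm E_\ell V_i$ follows.

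Let $\Pi$ be $(\Delta\delta_n)^{1/2}$ times the coordinate projection on $\{i:|x_i|\le r\}$, with $r$ large and fixed. The perturbation of $\Sigma$ is $\Pi d_n\Pi$, where $d_n$ is diagonal and $|d_n-d|_\infty\to0$ for $d=v\operatorname{diag}(g(x_i))$. Set
$$\Psi=\Sigma^{-1/2}\Pi,\quad\Psi_0=\Sigma^{1/2}R\Pi,\quad F=\Pi R\Pi,\quad F'=\Delta\,\Pi R\operatorname{diag}(|\bar\sigma_j^2-v|)R\Pi .$$
By (A.1), $|F|_2^2\le C\Delta^2\delta_n^2\,nh_n\kappa^{-3}=O(1)$.

We claim that $|F'|_2\to0$. Fix $\epsilon>0$. The indices with $|\bar\sigma_j^2-v|\le\epsilon$ contribute a positive matrix bounded by $\epsilon F/v$, because $v\Delta R^2\le R$. The other $t_j$ stay away from $\bar t$, and their contribution is exponentially small in $\sqrt n$ by (A.1). This proves the claim.

Now $\Sigma-R^{-1}=\Delta\operatorname{diag}(\bar\sigma_j^2-v)$ and $\Sigma^{-1}\le C\Delta^{-1}\mathrm{Id}$. Hence
$$-F'\le\Psi_0^\top\Psi_0-F\le F',\qquad(\Psi-\Psi_0)^\top(\Psi-\Psi_0)\le CF' .$$
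It follows that $|\Psi_0^\top\Psi_0-F|_2\to0$, $|\Psi_0|_4=O(1)$ and $|\Psi-\Psi_0|_4\to0$. By Hölder's inequality, $\Gamma=\Psi d_n\Psi^\top$ differs from $\Psi_0d\Psi_0^\top$ by $o(1)$ in $|\cdot|_2$. Using (A.1), (A.2) and $1/\kappa=o(nh_n)$, we obtain
$$|\Gamma|_2^2=v^2\Delta^2\delta_n^2\sum_{i,j}g(x_i)g(x_j)R_{ij}^2+o(1)\longrightarrow2I\|g\|^2 .$$
Finally, the centred version of $\frac12z^\top\Psi_0d\Psi_0^\top z$ is
$$\tfrac12v\Delta^2\delta_n\sum_ig(x_i)(R^2)_{ii}(V_i-\mathrm E_\ell V_i).$$
By (A.2), $S_n(g)$ is the same expression with the entries of $d$ multiplied by $1+o(1)$. The difference thus tends to zero in $L^2$. □

The next lemma is the source of linearity. Once the shift is known to be homogeneous, part (ii) follows the characteristic function proof of Hájek's theorem, due to Bickel, and the arguments of [23, 12]. Part (i) supplies the homogeneity.

**Lemma A.2** *Let $S$ be an isonormal Gaussian process over a separable Hilbert space $\mathcal H$, and let $\zeta$ be a random variable with law $G$, both defined under a probability $\mathrm Q$. Put $d\mathrm Q_\theta=\exp(S(\theta)-|\theta|^2/2)\,d\mathrm Q$. Let $\Theta$ be the set of $\theta$ for which the $\mathrm Q_\theta$-law of $\zeta$ is a translate of $G$, and denote the shift by $\beta(\theta)$.*

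(i) *The set $\Theta$ is closed. If it contains a nondegenerate segment, then it contains the whole line through it, and $\beta$ is affine on that line.*

(ii) *If $\Theta=\mathcal H$, then $\beta=\langle k,\cdot\rangle$ for some $k\in\mathcal H$, and*
$$\mathrm E\,e^{\mathrm iu\zeta+\mathrm iS(\theta)}=\widehat G(u)\,e^{-u\beta(\theta)-|\theta|^2/2}. \tag{A.3}$$
*Identity (A.3) with $\beta=\langle k,\cdot\rangle$ implies that $\zeta-S(k)$ is independent of $S$, with characteristic function $\widehat G(u)e^{u^2|k|^2/2}$.*

*Proof* The map $\theta\mapsto\mathrm Q_\theta$ is continuous in total variation. Taking locations, we see that $\Theta$ is closed and $\beta$ is continuous on it.

Under $\mathrm Q_{\theta_0}$ the process $S-\langle\theta_0,\cdot\rangle$ is isonormal, so we may suppose that the segment is $\{z\theta:0\le z\le1\}$. For real $u$, the function
$$\Phi_u(z)=\mathrm E\exp\big(\mathrm iu\zeta+zS(\theta)-z^2|\theta|^2/2\big)$$
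is entire, and $|\Phi_u(z)|\le\exp((\operatorname{Im}z)^2|\theta|^2/2)$. On $[0,1]$ it equals $\widehat G(u)e^{\mathrm iu\beta(z\theta)}$.

Choose $u\neq0$ with $\widehat G(u)\ne0$. The identity $\Phi_u\Phi_{-u}=|\widehat G(u)|^2$ holds on $[0,1]$, hence on $\mathbb C$. So $\Phi_u$ has no zeros, and $\Phi_u=\widehat G(u)e^{p}$ with $p$ entire, $p(0)=0$ and
$$\operatorname{Re}p(z)\le C+C(\operatorname{Im}z)^2 .$$
By the Borel–Carathéodory inequality, $p$ is a polynomial of degree at most two. It is purely imaginary on $[0,1]$, so $p(z)=\mathrm i(c_1z+c_2z^2)$ with real $c_1,c_2$. Since $\operatorname{Re}p(x+\mathrm i)=-c_1-2c_2x$ is bounded above for $x\in\mathbb R$, we get $c_2=0$.

By continuity, $\beta(z\theta)=z\beta(\theta)$ on $[0,1]$. Analytic continuation now gives, for *every* real $u$,
$$\Phi_u(z)=\widehat G(u)e^{\mathrm iuz\beta(\theta)},\qquad z\in\mathbb C. \tag{A.4}$$
Taking $z$ real proves (i).

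If $\Theta=\mathcal H$, differentiating (A.4) at zero gives $\mathrm E[e^{\mathrm iu\zeta}S(\theta)]=\mathrm iu\widehat G(u)\beta(\theta)$. Thus $\beta$ is linear and bounded. Taking $z=\mathrm i$ gives (A.3). Replacing $\theta$ by $\theta-uk$ in (A.3) yields
$$\mathrm E\,e^{\mathrm iu(\zeta-S(k))+\mathrm iS(\theta)}=\widehat G(u)e^{u^2|k|^2/2}\,e^{-|\theta|^2/2}. \qquad\square$$

Unless stated otherwise, $\mathcal H=L^2(\mathbb R,I\,dx)$. Writing $K=Ik$, we then have $\beta(g)=\int Kg$ and $S(k)=S(K)/I$.

**Lemma A.3** *Let $\ell$ be continuous, $G_{n,\ell}\to G$ and $\delta_na_n(\ell)\to0$. Every subsequence has a further subsequence along which $(\xi_n-a_n(\ell),S_n)$ converges under $\mathrm P_\ell$, in finite-dimensional distributions, to a pair $(\zeta,S)$ as in Lemma A.2.*

*Along this subsequence, or any subsequence of it, let $g_n\to g$ as in Lemma A.1 and put $\ell_n=\ell+g_n^{(n)}$. Then the $\mathrm P_{\ell_n}$-law of $\xi_n(\ell_n)-a_n(\ell)$ converges to the $\mathrm Q_g$-law of $\zeta-g(0)$. If also $G_{n,\ell_n}\to G$, then*
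$$g\in\Theta\qquad\text{and}\qquad a_n(\ell_n)-a_n(\ell)\to\beta(g)-g(0). \tag{A.5}$$

*Proof* By tightness, extract a joint limit with the argument of $S_n$ restricted to a countable subset of $C_c$ that is dense in $L^2$. Convergence of the variances extends it to all of $C_c$. Next,
$$\xi_n(\ell_n)=e^{-\delta_ng_n(0)}\xi_n(\ell)+\frac{e^{-\delta_ng_n(0)}-1}{\delta_n}=\xi_n(\ell)-g(0)+o_p(1).$$
Lemma A.1 and Le Cam's third lemma [24, Theorem 6.6] give the second assertion. Taking locations gives (A.5). □

A generic path has Hölder constant exactly $L$, so a perturbation of it may leave $\mathcal B$. The last lemma makes room for perturbations.

**Lemma A.4** *For each $r>0$ there is $r'>r$ with the following property. If $\gamma:\mathbb R\to\mathbb R$ and $[\gamma]\le L$, there is $\theta$, supported in $[-r',r']$, such that $[\gamma+\theta+g]\le L$ for all $g$ in*
$$\mathcal G_r=\{g:[g]\le L,\ \operatorname{supp}g\subset[-r,r]\}.$$
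*In particular, $[\theta]\le2L$.*

*Proof* Take $L=1$, and define $r'$ by $(2-2^\alpha)r'^\alpha=4r^\alpha$. Consider the McShane extensions
$$\gamma^+(x)=\inf_{|y|\ge r'}\big(\gamma(y)+|x-y|^\alpha\big),\qquad\gamma^-(x)=\sup_{|y|\ge r'}\big(\gamma(y)-|x-y|^\alpha\big).$$
They satisfy $[\gamma^\pm]\le1$ and $\gamma^-\le\gamma\le\gamma^+$, with equality for $|x|\ge r'$. Moreover,
$$\gamma^+(0)-\gamma^-(0)\ge\inf_{a,b\ge r'}\big(a^\alpha+b^\alpha-(a+b)^\alpha\big)=4r^\alpha .$$
Let $c=(\gamma^+(0)+\gamma^-(0))/2$, $\tilde\gamma=\max(\gamma^-,\min(c,\gamma^+))$ and $\theta=\tilde\gamma-\gamma$. Then $\theta$ is supported in $[-r',r']$, $[\tilde\gamma]\le1$, and
$$|\tilde\gamma(y)-c|\le(|y|^\alpha-2r^\alpha)_+ .$$

Let $g\in\mathcal G_r$, so that $|g|\le r^\alpha$. We need only check the Hölder inequality for $\tilde\gamma+g$ at pairs $x,y$ with $|x|\le r$, and then $\tilde\gamma(x)=c$. If $\tilde\gamma(y)=c$, it follows from $[g]\le1$. Otherwise $|y|^\alpha>2r^\alpha$, so $g(y)=0$ and
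$$|\tilde\gamma(y)-c-g(x)|\le|y|^\alpha-r^\alpha\le|y-x|^\alpha. \qquad\square$$

*Proof of Theorems 2.4 and 3.1*

*Step 1: local uniformity.* Let $u_n$ be uniformly bounded continuous functions on $\mathcal B$. Each function $\sup_{n\ge j}u_n$ is lower semicontinuous, so its points of continuity form a residual set. At a point $\ell$ where all these functions are continuous,
$$\limsup_nu_n(\ell_n)\le\limsup_nu_n(\ell)\quad\text{whenever }\ell_n\to\ell\text{ in }\mathcal B.$$
Apply this to $\pm\int\psi\,dG_{n,\ell}$, for $\psi$ in a countable convergence-determining class of bounded continuous functions. Apply it also to $\pm\arctan a_n(\ell)$ and to $\mathrm E_\ell[\xi_n^2\wedge k]$, $k\in\mathbb N$. We obtain a residual set $\mathcal B_0$ such that, for $\ell\in\mathcal B_0$ and $\ell_n\to\ell$ in $\mathcal B$,
$$G_{n,\ell_n}\to G_\ell,\qquad\underline a\le\liminf_na_n(\ell_n)\le\limsup_na_n(\ell_n)\le\overline a, \tag{A.6}$$
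$$\limsup_n\mathrm E_{\ell_n}[\xi_n(\ell_n)^2\wedge k]\le\rho(\ell)\quad\text{for all }k. \tag{A.7}$$
Here $\underline a=\liminf a_n(\ell)$ and $\overline a=\limsup a_n(\ell)$ are finite by Assumption 2.2. These statements also apply along subsequences, by setting $\ell_n=\ell$ at the other indices.

Fix $\ell\in\mathcal B_0$ and a subsequence as in Lemma A.3, along which also $a_n(\ell)\to a$.

*Step 2: linearity.* Extend $\ell$ by constants outside $[0,T]$ and define $\gamma_n$ by (3.3), so that $[\gamma_n]\le L$. Fix $r$, and let $\theta_n$ be given by Lemma A.4 for $\gamma_n$. By the Arzelà–Ascoli theorem, $\theta_n\to\theta$ uniformly along a further subsequence. This extraction does not change $(\zeta,S)$.

For $g\in\mathcal G_r$ and $s\in[0,1]$, the paths $\ell+(s\theta_n+sg)^{(n)}$ tend to $\ell$, and they lie in $\mathcal B$ by convexity. By (A.6) and (A.5), $s\theta+sg\in\Theta$. Since $\mathcal G_r$ is convex and contains zero, Lemma A.2(i) gives $s\theta+\mathbb Rg\subset\Theta$ for $s\in(0,1]$. Letting $s\to0$, we find $\mathbb Rg\subset\Theta$.

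As $r$ is arbitrary, $\Theta$ is dense, hence equal to $\mathcal H$. By Lemma A.2(ii), there is $K\in L^2$ such that $\beta(g)=\int Kg$ and $U=\zeta-S(K)/I$ is independent of $S$.

*Step 3: the bias.* Put $\Lambda(g)=\int Kg-g(0)$. For $g\in\mathcal G_r$ let $\ell_n^\pm=\ell+(\theta_n\pm g)^{(n)}$. By (A.5),
$$a_n(\ell_n^\pm)\to a+\Lambda(\theta)\pm\Lambda(g).$$
So (A.6) gives $2|\Lambda(g)|\le\overline a-\underline a$. By homogeneity, every compactly supported Hölder function $g$ satisfies
$$\Big|\int Kg-g(0)\Big|\le\frac{\overline a-\underline a}{2L}\,[g]. \tag{A.8}$$
Since $[\chi_m]=m^{-\alpha}[\chi]$, the function $K$ has unit mass.

Evaluation at zero is not bounded in $L^2$, so (A.8) forces $\overline a>\underline a$. If $b_n\equiv0$, however, $a_n(\ell)$ converges. This proves Remark 2.6.

*Step 4: the delta sequence.* Let $\omega_m$ be a smooth symmetric probability density supported in $[-1/m,1/m]$. For large $m$ put
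$$K_m=\frac{\omega_m*(\chi_mK)}{\int K\chi_m}.$$
Then $K_m\in C_c$, $\int K_m=1$ and $K_m\to K$ in $L^2$.

Let $\gamma(0)=0$ and $[\gamma]\le1$. We have $[\omega_m*\gamma]\le1$ and $|\omega_m*\gamma(0)|\le1$, and $|\omega_m*\gamma|\le Cm^\alpha$ on the support of $\chi_m$. Hence $[\chi_m(\omega_m*\gamma)]\le C$. Applying (A.8) to this function gives
$$\Big|\int K_m\gamma\Big|\le C, \tag{A.9}$$
with $C$ independent of $m$ and $\gamma$.

For fixed $m$, form the weights $w_i$ and the step function $f_n$ of Example 1 from $K_m$. The functions $\gamma$ above are equicontinuous, so $\sum_iw_i\gamma(x_i)\to\int K_m\gamma$ uniformly in $\gamma$. Since $\max_i\Delta_i=o(h_n)$, rescaling and (A.9) give the first bound in (2.1) for large $n$, with a constant independent of $m$. The second bound follows from $\lambda nh_n\sum_iw_i^2\to\|K_m\|^2$. Also,
$$\frac1{v\delta_n}\sum_iw_i(V_i-\mathrm E_\ell V_i)=\frac{S_n(K_m)}I+o_p(1), \tag{A.10}$$
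and $S(K_m)\to S(K)$ in $L^2(\mathrm Q)$ as $m\to\infty$.

Now let $m=m_n\to\infty$ sufficiently slowly. Then (2.1) holds, $m_nh_n\to0$ and $\sum_i|w_i|\le\log n$. Moreover, the left side of (A.10) converges in law to $S(K)/I$, jointly with $(\xi_n,S_n)$.

The numbers $(\mathrm E_\ell\widehat\sigma^2_{n,f}-v)/(v\delta_n)$ are bounded, by (2.1) applied to $e^\ell$. With noise we also use Lemma A.1 and $n^{-\alpha/2}\log n=o(\delta_n)$. Pass to a subsequence along which they converge to a limit $e$. Under $\mathrm P_\ell$, the left side of (2.5) then converges, jointly with $S_n$, to
$$\big(e+S(K)/I,\ \ a-e+U\big).$$
The density of $\mathrm Q_g$ is a function of $S$. Under $\mathrm Q_g$, therefore, $U$ keeps its law and remains independent of $S$, while $S(K)/I$ has law $\mathbf N(\int Kg,\|K\|^2/I)$. Le Cam's third lemma gives (2.5). □

*Proof of Theorem 3.2*

For $g\in C_c^\infty$, the function $g-g(0)$ belongs to the Cameron–Martin space $\mathcal H_*$ of $\nu Z$. By the spectral representation of $Z$, its squared norm $|g|_*^2$ is a constant multiple of $\int|\widehat g(y)|^2|y|^{2\alpha+1}dy$, and these functions are dense in $\mathcal H_*$. Let $\mathcal D\subset C_c^\infty$ be a countable vector space over $\mathbb Q$ that contains the $\chi_m$ and is dense for $\|\cdot\|+|\cdot|_*$.

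Let $J_n$ be the isonormal process over $\mathcal H_*$ generated by $\gamma_n$. For large $n$, adding $g^{(n)}$ to $\ell$ amounts to adding $g-g(0)$ to $\gamma_n$. The Cameron–Martin formula [2, Sect. 2.4] gives, for bounded measurable $\Phi$,
$$\mathrm E\,\Phi(\ell+g^{(n)})=\mathrm E\big[\Phi(\ell)\,e^{J_n(g)-|g|_*^2/2}\big]. \tag{A.11}$$
These densities are bounded in $L^2$.

*Step 1: local uniformity.* By Lusin's theorem, $\ell\mapsto G_\ell$ is continuous on compact sets of probability arbitrarily close to one. By (A.11), the path $\ell+g^{(n)}$ also lies in such a set with probability close to one. Hence $G_{\ell+g^{(n)}}\to G_\ell$ in probability. Again by (A.11), the Lévy distance between $G_{n,\ell+g^{(n)}}$ and $G_{\ell+g^{(n)}}$ tends to zero in probability.

The variables $a_n=a_n(\ell)$ are tight, since $\xi_n$ and $\xi_n-a_n$ are. We may thus pass to a subsequence along which, almost surely,
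$$\delta_na_n\to0\qquad\text{and}\qquad G_{n,\ell+g^{(n)}}\to G_\ell\quad\text{for all }g\in\mathcal D .$$

Put $\beta_n(g)=a_n(\ell+g^{(n)})-a_n(\ell)+g(0)$. At almost every $\ell$, every limit pair in Lemma A.3 has $\Theta\supset\mathcal D$, and hence $\Theta=\mathcal H$. Apply (A.5) and Lemma A.2(ii) to each such limit. It follows that, almost surely, for all $g,g'\in\mathcal D$ and $u\in\mathbb R$, the sequence $\beta_n(g)$ is bounded and
$$\beta_n(g+g')-\beta_n(g)-\beta_n(g')\to0, \tag{A.12}$$
$$\mathrm E_\ell\,e^{\mathrm iu(\xi_n-a_n)+\mathrm iS_n(g)}-\widehat G_\ell(u)\,e^{-u\beta_n(g)-I\|g\|^2/2}\to0. \tag{A.13}$$

*Step 2: the price innovations.* Index all processes by $\mathcal D$, and extract a limit in law
$$(\xi_n,S_n,a_n,\beta_n,G_\ell,J_n,\gamma_n)\to(\xi,S,a,\beta,G,J,\gamma).$$
The pair $(J_n,\gamma_n)$ has a fixed law, so $J$ and $\gamma$ determine each other. Let $\mathcal A=\sigma(a,\beta,G,J)$. Testing (A.13) against bounded continuous functions of $(a_n,\beta_n,G_\ell,J_n)$ gives
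$$\mathrm E\big[e^{\mathrm iu(\xi-a)+\mathrm iS(g)}\,\big|\,\mathcal A\big]=\widehat G(u)\,e^{-u\beta(g)-I\|g\|^2/2}. \tag{A.14}$$

By (A.12), $\beta$ is $\mathbb Q$-linear. The right side of (A.14) has modulus at most one. Choosing a small rational $u\ne0$, we see that $\beta$ is bounded on the $L^2$ unit ball of $\mathcal D$. Thus $\beta(g)=\int Kg$ for a random $K\in L^2$.

Taking $u=0$ in (A.14) shows that $S$ is isonormal over $\mathcal H$ and independent of $\mathcal A$. So (A.14) extends to all $g\in L^2$, and the last part of Lemma A.2(ii) applies conditionally on $\mathcal A$. Given $\mathcal A$, the variable $U_1=\xi-a-S(K)/I$ is therefore independent of $S$, and its law depends only on $(K,G)$.

*Step 3: the volatility innovations.* Put $\Lambda(g)=\int Kg-g(0)$. Replacing $\ell$ by $\ell+g^{(n)}$ has three effects:

- $a_n$ becomes $a_n+\beta_n(g)-g(0)$;
- $\beta_n(g')$ becomes $\beta_n(g+g')-\beta_n(g)$, which is $\beta_n(g')+o(1)$;
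- $G_\ell$ changes by $o_p(1)$.

Passing to the limit in (A.11), we obtain, for bounded continuous $\Phi$,
$$\mathrm E\big[\Phi(\beta,G)\,e^{\mathrm iua}\,e^{J(g)-|g|_*^2/2}\big]=\mathrm E\big[\Phi(\beta,G)\,e^{\mathrm iu(a+\Lambda(g))}\big].$$
With $u=0$, this shows that $J$ is isonormal conditionally on $(K,G)$. With general $u$, it shows that Lemma A.2 applies conditionally to $(a,J)$ over $\mathcal H_*$, with $\Theta\supset\mathcal D$ and shift $\Lambda$.

Hence $\Lambda=\langle k_*,\cdot\rangle_*$ for some $k_*$ determined by $K$, and $U_2=a-J(k_*)$ is conditionally independent of $J$. Since $|\chi_m|_*=m^{-\alpha}|\chi|_*$, the function $K$ has unit mass. So $K$ is admissible, and $J(k_*)=\int K\gamma$ by definition.

We have shown that $(K,G,U_2)$ is independent of $J$. Together with Step 2, this proves the theorem with $U=U_1+U_2$. The convergence of $S_n$ extends from $\mathcal D$ to $C_c$ by Lemma A.1. □

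*Proof of Theorem 4.1*

Let $g^*(x)=L(\tau^\alpha-|x|^\alpha)_+$, so that $[g^*]\le L$. Direct integration gives
$$I\|g^*\|^2=2\alpha,\qquad\frac{\|K^*\|^2}I=\frac{2\alpha L^2\tau^{2\alpha}}{(2\alpha+1)^2},\qquad b^*:=L\int K^*(x)|x|^\alpha dx=\frac{L\tau^\alpha}{2\alpha+1}.$$

(i) Take $\ell\in\mathcal B_0$ with $\rho(\ell)<\infty$. Use the paths $\ell_n^\pm$ from Step 3 of the proof of Theorem 2.4, with $g=g^*$ and $r=\tau$. By Lemma A.3, $\xi_n(\ell_n^\pm)$ converges in law under $\mathrm P_{\ell_n^\pm}$ to
$$a+\Lambda(\theta)\pm\Lambda(g^*)+U+N,$$
where $N\sim\mathbf N(0,\|K\|^2/I)$ is independent of $U$. By (A.7), both limits have second moment at most $\rho(\ell)$. Averaging over the two signs gives
$$\rho(\ell)\ge\Lambda(g^*)^2+\|K\|^2/I .$$
By the Cauchy–Schwarz inequality,
$$L\tau^\alpha=g^*(0)\le|\Lambda(g^*)|+\|K\|\,\|g^*\|\le\sqrt{\rho(\ell)\,(1+I\|g^*\|^2)}.$$
This is $\rho(\ell)\ge\rho^*$.

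(ii) Assumption 2.2 holds by Example 1. Let $\mathcal C$ be the compact set of functions $\gamma$ on $[-\tau,\tau]$ with $\gamma(0)=0$ and $[\gamma]\le L$. Any sequence $\ell_n\in\mathcal B$ has a subsequence whose local paths (3.3) converge to some $\gamma\in\mathcal C$, and every $\gamma\in\mathcal C$ arises in this way.

Along such a subsequence, Lindeberg's theorem shows that the normalized error of $\widehat v_n^{\,K^*}$ converges in law to $N_1=\int K^*\gamma+S(K^*)/I$. Its fourth moments are bounded. Finally,
$$r_0(\gamma):=\mathrm EN_1^2\le b^{*2}+\|K^*\|^2/I=\rho^*,$$
with equality exactly at $\gamma_\pm(x)=\pm L|x|^\alpha$.

(iii) Let $K^\circ$ be the Epanechnikov kernel on $[-\tau,\tau]$. A density proportional to $(1-|x/\tau|^p)_+$ has $\alpha$th absolute moment
$$\frac{\tau^\alpha(p+1)}{(\alpha+1)(\alpha+p+1)},$$
which increases strictly in $p$. We can therefore choose $c>0$ such that $q=c(K^\circ-K^*)$ satisfies $\int q\gamma_+=\pi/2$. For $\epsilon>0$ define
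$$\widetilde v_n=\widehat v_n^{\,K^*}(1-\epsilon\delta_n\sin D_n),\qquad D_n=\frac c{\delta_n}\Big(\frac{\widehat v_n^{\,K^\circ}}{\widehat v_n^{\,K^*}}-1\Big).$$

Along the subsequences in (ii), the normalized error of $\widetilde v_n$ has bounded fourth moments. It converges in law to $N_1-\epsilon\sin N_2$, where $N_2=\int q\gamma+S(q)/I$. The limiting maximal risk is thus at most
$$\max_{\gamma\in\mathcal C}\big(r_0(\gamma)-2\epsilon r_1(\gamma)\big)+\epsilon^2,\qquad r_1(\gamma)=\mathrm E[N_1\sin N_2]. \tag{A.15}$$
At $\gamma_\pm$ the Gaussian variable $N_2$ has mean $\pm\pi/2$, so $\mathrm E\cos N_2=0$. Gaussian integration by parts gives
$$r_1(\gamma_\pm)=b^*e^{-\|q\|^2/(2I)}>0 .$$

Both $r_0$ and $r_1$ are continuous on $\mathcal C$. Hence $r_1$ is bounded below by a positive constant on an open neighbourhood of $\{\gamma_+,\gamma_-\}$. On the compact complement, $r_0$ is bounded away from $\rho^*$ and $r_1$ is bounded. So (A.15) is smaller than $\rho^*$ for small $\epsilon$. □
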